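# Existence and Nonexistence of Exact Saddle Point Characterizations of Pareto Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the Pareto points of a multiple objective program with continuous objectives and a compact feasible set are exactly the saddle points of some Lagrangian. The Lagrangian may be designed for the given program. It is only required to be continuous, with multipliers in a σ-compact set such as $\mathbb{R}^k$. We prove that such an exact Lagrangian exists if and only if the Pareto set is σ-compact, and that an augmented Lagrangian then suffices. For every $Q\geqslant 3$ we construct a $C^\infty$ convex program with $Q$ objectives for which every such Lagrangian either accepts a dominated point or misses a set of Pareto points of Hausdorff dimension $Q-1$. Failure is also typical. Among $C^1$ programs with $Q\geqslant3$ objectives and at least $Q-1$ variables, in which some objective is minimized only in the interior of the feasible set, those with an exact Lagrangian form a meagre set. Exact Lagrangians exist for all convex bicriteria programs, and they exist for all programs of a Denjoy–Carleman class if and only if the class is quasianalytic. If a summable sequence of multipliers is allowed, one explicit function is exact for all programs.

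**AMS Subject Classification:** 90C29, 90C26, 90C46

**Key words:** Augmented Lagrangians, Baire category, Multiple objective programs, Pareto points, Saddle points

## 1. Introduction

A long-standing aim of multiple objective programming is to recognize Pareto points as saddle points; see Sawaragi et al. [14] for the classical theory. For convex programs, van Rooyen et al. [17] gave a necessary and sufficient condition in which the index sets and the domain of the Lagrangian change with the point being tested. Ehrgott and Wiecek [6] continued this work using a partition of the objectives into those that can be improved and those that cannot. For nonconvex programs they applied the quadratic augmented Lagrangian of Rockafellar [11]. They obtained an equivalence between Pareto points and saddle points under a growth condition and stability of degree 2.

Stability of degree 2 can fail at a Pareto point. In single objective programming, more general augmenting functions are used to weaken such assumptions [8, 12]. It is therefore natural to ask whether a better Lagrangian, perhaps adapted to the program at hand, would capture all Pareto points and nothing else.

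The same difficulty appears for scalarizations. The necessary conditions and the sufficient conditions in common use involve different classes of scalarizing functions (see, e.g., [3]). Exact descriptions of the Pareto set use bounds on the objectives [4, 15] or a sequence of optimizations [5]. The earlier result closest to ours is the impossibility theorem of Wierzbicki [19] on complete and robustly computable characterizations of efficient points. It concerns a scalarizing function meant to serve arbitrary outcome sets, whereas we allow a new function for each program. It has also been known since Arrow et al. [1] that the Pareto set of a convex program need not be closed. This alone is no obstacle, because multipliers may grow without bound.

We consider the program

$$\min\{\Phi^q(x),\ q\in\mathcal{Q}\}\quad\text{subject to } x\in F, \tag{MOP}$$

where $\mathcal{Q}=\{1,\dots,Q\}$ and $Q\geqslant2$. **Throughout, $F\subset\mathbb{R}^n$ is nonempty and compact and $\Phi=(\Phi^1,\dots,\Phi^Q)$ is continuous.** A point $x\in F$ dominates $x^*\in F$ if $\Phi(x)\leqslant\Phi(x^*)$ componentwise and $\Phi(x)\ne\Phi(x^*)$. We write $P$ for the set of Pareto points, that is, the feasible points that are not dominated, and $N=\Phi(P)$. A set is σ-compact if it is a countable union of compact sets.

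In Section 2 we show that the σ-compactness of $P$ is necessary and sufficient for an exact saddle point characterization, and we express this condition through the partition of [6]. The topological tools there are classical [9]. In Section 3 we show that the condition always holds for convex programs with two objectives, and that with three or more it can fail on a set of full dimension. In Section 4 we treat nonconvex programs. We determine the regularity of the data that guarantees the condition, and we prove that it fails generically in the $C^1$ class described in the abstract. Section 5 concludes the paper.

## 2. Lagrangians and the Partition of the Index Set

For $x,x^*\in F$ define the violation and the gain

$$v(x,x^*):=\max_{q\in\mathcal{Q}}\big(\Phi^q(x)-\Phi^q(x^*)\big)_+,\qquad G(x,x^*):=\sum_{q\in\mathcal{Q}}\big(\Phi^q(x^*)-\Phi^q(x)\big).$$

Then $x$ dominates $x^*$ if and only if $v(x,x^*)=0$ and $G(x,x^*)>0$. The feasible point partition of [6] divides $\mathcal{Q}$ into

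$$\mathcal{Q}^<(x^*):=\{q:\ \exists x\in F \text{ with } v(x,x^*)=0,\ \Phi^q(x)<\Phi^q(x^*)\}$$

and its complement. Thus $x^*\in P$ if and only if $\mathcal{Q}^<(x^*)=\emptyset$.

By a *Lagrangian* we mean any continuous function $L(x,y;x^*)$ on $X\times Y\times F$, where $F\subset X\subset\mathbb{R}^n$ and $Y$ is a σ-compact metric space. For example, $Y$ may be an open or closed subset of $\mathbb{R}^k$, or a countable disjoint union of such sets. No relation between $L$ and the data is prescribed. Let $\operatorname{Sad}(L)$ be the set of all $x^*\in F$ for which some $y^*\in Y$ satisfies

$$L(x^*,y;x^*)\leqslant L(x^*,y^*;x^*)\leqslant L(x,y^*;x^*)\qquad\forall x\in X,\ y\in Y. \tag{1}$$

We call $L$ *sound* if $\operatorname{Sad}(L)\subset P$ and *exact* if $\operatorname{Sad}(L)=P$.

An *augmenting function* is a continuous nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. It defines the augmented Lagrangian

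$$L_\psi(x,y,r;x^*):=\sum_{q\in\mathcal{Q}}\Phi^q(x)+\sum_{q\in\mathcal{Q}}\inf\{y_qu+r\psi(|u|):\ u\geqslant\Phi^q(x)-\Phi^q(x^*)\}, \tag{2}$$

with $X=F$ and multipliers $(y,r)\in\mathbb{R}^Q_+\times(0,\infty)$. For $\psi(t)=t^2$ this is the function used in [6], restricted to $y\geqslant0$.

An infimum over $u\geqslant g$ in (2) may be taken over $[g,g_+]$, so $L_\psi$ is continuous. The infimum is zero if $g=0$ and nonpositive if $g\leqslant0$. Hence the first inequality in (1) always holds for $L_\psi$, and the second fails at any $x$ dominating $x^*$. Every $L_\psi$ is therefore sound.

We also consider families of programs $\min\{s(x,y):x\in\Gamma(y)\}$, $y\in Y$. We call such a family a *stable scalarization* if $Y$ is a σ-compact metric space, $s$ is continuous, and $\Gamma$ is an upper and lower semicontinuous map whose values are nonempty compact subsets of $F$. Its *solution set* is the union of the sets of optimal solutions.

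LEMMA 1. *The following sets are σ-compact: $\operatorname{Sad}(L)$ for every Lagrangian $L$, the solution set of every stable scalarization, and $F\setminus P$.*

*Proof.* Write $Y=\bigcup_jY_j$ with $Y_j$ compact. The pairs $(x^*,y^*)\in F\times Y_j$ satisfying (1) form a compact set, and $\operatorname{Sad}(L)$ is the union of the projections of these sets. For a stable scalarization, the optimal set map is upper semicontinuous and compact-valued by the maximum theorem [2], so it maps each $Y_j$ onto a compact set. Finally, $F\setminus P$ is the union over $j$ of the projections to $x^*$ of the compact sets $\{(x,x^*)\in F\times F:v=0,\ G\geqslant1/j\}$. □

Let $\ell^1_+$ be the cone of nonnegative summable sequences. For $y\in\ell^1_+$ the function

$$\psi_y(t):=\sum_{k\geqslant1}y_k\min\{1,kt\}$$

is a concave augmenting function.

LEMMA 2. *Let $\beta>0$ and let $\omega:[0,\infty)\to[0,\beta]$ be nondecreasing, with $\omega(t)\to0$ as $t\downarrow0$. Then $\omega\leqslant\psi_y$ for some $y\in\ell^1_+$.*

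*Proof.* Choose integers $1\leqslant k_1<k_2<\cdots$ with $\omega(1/k_i)\leqslant2^{-i}\beta$. Put $y_{k_i}=2^{1-i}\beta$ and $y_k=0$ for all other $k$. Given $t>0$, let $i$ be the least index with $t\geqslant1/k_i$. Then $\omega(t)\leqslant2^{1-i}\beta\leqslant\psi_y(t)$. Also $\omega(0)=0$. □

The next theorem shows that nothing is gained by going beyond the form (2).

THEOREM 1. *For $A\subset P$ the following statements are equivalent:*

1. *$A\subset\operatorname{Sad}(L)$ for some sound Lagrangian $L$.*
2. *$A$ is contained in a σ-compact subset of $P$.*
3. *$A\subset\operatorname{Sad}(L_\psi)$ for some concave augmenting function $\psi$.*

*Proof.* Statement 3 implies 1, and 1 implies 2 by Lemma 1. Suppose that $A\subset\bigcup_{j\geqslant1}K_j$ with nonempty compact sets $K_j\subset P$. Let $\beta>0$ be an upper bound for $G$ on $F\times F$, and define

$$\omega_j(t):=\max\{G(x,x^*):\ x\in F,\ x^*\in K_j,\ v(x,x^*)\leqslant t\}. \tag{3}$$

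This function is nondecreasing and takes values in $[0,\beta]$. It tends to zero as $t\downarrow0$. Otherwise compactness would give $x\in F$ and $x^*\in K_j$ with $v=0$ and $G>0$, contrary to $K_j\subset P$.

Lemma 2, applied to $\sum_j2^{-j}\omega_j$, gives a concave augmenting function $\psi$ with $\omega_j\leqslant2^j\psi$ for all $j$. For $x^*\in K_j$ and $x\in F$ we obtain

$$L_\psi(x,0,2^j;x^*)-L_\psi(x^*,0,2^j;x^*)\geqslant-G(x,x^*)+2^j\psi(v(x,x^*))\geqslant0.$$

Hence $x^*\in\operatorname{Sad}(L_\psi)$. □

In particular, each single Pareto point is a saddle point of some $L_\psi$. We now decide when one function serves all of them. Call a nonempty compact set $K\subset F$ *mixed* if both $\{x\in K:\mathcal{Q}^<(x)=\emptyset\}$ and $\{x\in K:\mathcal{Q}^<(x)\neq\emptyset\}$ are dense in $K$.

THEOREM 2. *The following statements are equivalent:*

1. (MOP) *has an exact Lagrangian.*
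2. *$L_\psi$ is exact for some concave augmenting function $\psi$.*
3. *$P$ is the solution set of a stable scalarization.*
4. *$P$ is σ-compact.*
5. *$F$ contains no mixed set.*

*If $K$ is mixed and $L$ is sound, then $(P\cap K)\setminus\operatorname{Sad}(L)$ is residual in $K$.*

*Proof.* Statements 1, 2 and 4 are equivalent by Theorem 1, and 3 implies 4 by Lemma 1. If 4 holds, take $Y=P$, $\Gamma\equiv F$ and $s=v$. The solution set of this stable scalarization is $P$, which gives 3.

The rest is the classical argument for sets that are both $F_\sigma$ and $G_\delta$ (cf. [9]). Let $K$ be mixed. Every compact subset of $K\cap P$ or of $K\setminus P$ is nowhere dense in $K$. By Lemma 1, both $K\setminus P$ and $K\cap\operatorname{Sad}(L)$ are meagre in $K$ when $L$ is sound. This proves the last assertion. By Baire's theorem it also shows that 1 implies 5.

Assume 5. Let $U$ be the union of all relatively open sets $V\subset F$ for which $P\cap V$ is σ-compact. Countably many of these sets cover $U$, so $P\cap U$ is σ-compact. Suppose that $K=F\setminus U$ is nonempty. Since $K$ is not mixed, there is a relatively open $V\subset F$ such that $V\cap K$ is nonempty and is either contained in $P$ or disjoint from $P$. In both cases

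$$P\cap V=(P\cap U\cap V)\cup(P\cap K\cap V)$$

is σ-compact. Then $V\subset U$, a contradiction. Hence $U=F$ and 4 holds. □

The restriction on the multiplier space is essential.

THEOREM 3. *Define*

$$L_\infty(x,y;x^*):=\sum_{q\in\mathcal{Q}}\Phi^q(x)+\sum_{k\geqslant1}y_k\min\{1,kv(x,x^*)\},\qquad x,x^*\in F,\ y\in\ell^1_+.$$

*This function is continuous, and affine in $y$. A point $x^*\in F$ is a Pareto point if and only if* (1) *holds for $L_\infty$ with some $y^*\in\ell^1_+$.*

*Proof.* Continuity, for the norm topology of $\ell^1$, follows by dominated convergence. The first inequality in (1) is an equality, and the second reads $G(x,x^*)\leqslant\psi_{y^*}(v(x,x^*))$. This fails if $x$ dominates $x^*$. If $x^*\in P$, it holds for the sequence obtained by applying Lemma 2 to the function (3) with $K_j=\{x^*\}$. □

We write $\mathcal{H}^d$ for Hausdorff measure. The following corollary limits how much has to be missed.

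COROLLARY 1. *We have $\mathcal{H}^{Q-1}(N)<\infty$, and there is an augmenting function $\psi$ with $\mathcal{H}^{Q-1}(\Phi(P\setminus\operatorname{Sad}(L_\psi)))=0$.*

*Proof.* Let $\pi$ be the orthogonal projection along $(1,\dots,1)$. A difference $d$ of two points of $N$ has a nonnegative and a nonpositive coordinate, so

$$\|d\|_\infty\leqslant\max_qd_q-\min_qd_q\leqslant2\|\pi d\|_\infty.$$

Thus $N$ is a Lipschitz image of a bounded subset of $\mathbb{R}^{Q-1}$ and has finite measure. By Lemma 1 the set $N=\Phi(F)\setminus\Phi(F\setminus P)$ is Borel, so it has a σ-compact subset $N'$ of full measure. Apply Theorem 1 to $F\cap\Phi^{-1}(N')$. □

## 3. Convex Problems

In this section $F$ and all $\Phi^q$ are convex. We use an observation that holds without convexity:

$$\text{no point of }\Phi(F)\text{ is smaller in every coordinate than a point of }\operatorname{cl}N. \tag{4}$$

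Indeed, such a point would dominate nearby points of $N$.

THEOREM 4. *Every convex* (MOP) *with two objectives has an exact Lagrangian.*

*Proof.* We recall why $N$ is closed. Let $z\in\operatorname{cl}N\setminus N$. Then $z$ is dominated by some $a\in\Phi(F)$, and by (4) we may assume that $a_1=z_1$ and $a_2<z_2$. A point $p\in N$ close to $z$ has $p_2>a_2$, and therefore $p_1<a_1$. By convexity, $\Phi(F)$ contains a point not exceeding $(1-\theta)a+\theta p$. For small $\theta>0$ this contradicts (4). Hence $P$ is compact and Theorem 2 applies. □

With more objectives, the epigraph of any upper semicontinuous function occurs as a Pareto set. We keep track of the smoothness of the construction for use in Section 4.

A *weight sequence* is a positive sequence $M=(M_j)_{j\geqslant0}$ such that $M_0=1\leqslant M_1$ and $M_j/j!$ is logarithmically convex. A function belongs to the Denjoy–Carleman class $C\{M\}$ on a compact box if it is smooth on a neighbourhood of the box and satisfies there $|\partial^\alpha f|\leqslant A^{|\alpha|+1}M_{|\alpha|}$ for all $\alpha$ and some $A>0$. The class is *quasianalytic* if $\sum_jM_j/M_{j+1}=\infty$. For example, $M_j=j!$ gives the analytic functions, and $M_j=(j!)^2$ gives a class that is not quasianalytic.

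LEMMA 3. *If $C\{M\}$ is not quasianalytic, then for every $\delta>0$ there is a smooth function $\chi\geqslant0$ on $\mathbb{R}^n$, with integral one and support in $\{|x|\leqslant\delta\}$, such that $|\partial^\alpha\chi|\leqslant CM_{|\alpha|}$ for all $\alpha$ and some $C$.*

*Proof.* We use [7, Theorem 1.3.5]: if $a_0\geqslant a_1\geqslant\cdots>0$ and $a=\sum a_j<\infty$, there is a smooth $u\geqslant0$ with integral one, support in $[0,a]$ and $|u^{(k)}|\leqslant2^k/(a_0\cdots a_k)$.

Take $a_0=\varepsilon$ and $a_j=\min\{\varepsilon,2M_{j-1}/M_j\}$ for $j\geqslant1$. Then $a\to0$ as $\varepsilon\to0$. Moreover $a_j=2M_{j-1}/M_j$ for large $j$, so $|u^{(k)}|\leqslant C_\varepsilon M_k$. Put $\chi(x)=u(x_1)\cdots u(x_n)$ and use $M_iM_j\leqslant M_{i+j}$. □

THEOREM 5. *Let $m\geqslant1$, let $b:[0,1]^m\to[0,1]$ be upper semicontinuous, and let $C\{M\}$ be a class that is not quasianalytic. There is a convex $C^\infty$ function $f$ on $\mathbb{R}^{m+1}$, belonging to $C\{M\}$ on $F=[0,1]^{m+1}$, such that the program*

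$$\min\{-w_1,\dots,-w_m,\ -t,\ f(w,t)\}\quad\text{subject to }(w,t)\in F \tag{5}$$

*has the Pareto set $P=\{(w,t)\in F:\ t\geqslant b(w)\}$.*

*Proof.* Consider the pairs $(g,\gamma)$ with $g(w)=c+\lambda|w-\bar w|$, where $c$, $\lambda>0$, $\gamma>0$ and $\bar w\in\mathbb{R}^m$ are rational, such that $g-\gamma\geqslant b$ on $[0,1]^m$. Enumerate them as $(g_k,\gamma_k)$, $k\geqslant1$, with slopes $\lambda_k$. We claim that

$$w\in[0,1]^m,\ t>b(w)\quad\Longrightarrow\quad t\geqslant g_k(w)+\gamma_k\ \text{ for some }k. \tag{6}$$

Choose rational $c$ and $\gamma>0$ with $b(w)<c-\gamma$ and $c+2\gamma<t$. There is $\rho>0$ such that $b<c-\gamma$ within distance $2\rho$ of $w$. Take rational $\lambda\geqslant1/\rho$ and $\bar w$ with $|\bar w-w|\leqslant\min\{\rho,\gamma/\lambda\}$. Then $g-\gamma\geqslant b$ within distance $\rho$ of $\bar w$, and $g-\gamma\geqslant1$ elsewhere. Also $g(w)+\gamma\leqslant c+2\gamma<t$. This proves (6).

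Let $\chi_k$ be given by Lemma 3 with $\delta_k<\gamma_k/(1+\lambda_k)$. Let $h_k$ be the convolution of $\max\{t,g_k(w)\}$ with $\chi_k$. It is smooth and convex, with $|\partial_{w_i}h_k|\leqslant\lambda_k$ and $\partial_th_k\geqslant0$. By the choice of $\delta_k$,

$$\partial_th_k(w,t)=0\ \text{ if }t\leqslant g_k(w)-\gamma_k,\qquad\partial_th_k(w,t)=1\ \text{ if }t\geqslant g_k(w)+\gamma_k. \tag{7}$$

There is a constant $C_k$ with $|\partial^\alpha h_k(x)|\leqslant C_k(1+|x|)M_{|\alpha|}$ for all $\alpha$ and all $x=(w,t)$. Define

$$f(w,t):=\sum_{i=1}^mw_i+\sum_{k\geqslant1}\varepsilon_kh_k(w,t),\qquad\varepsilon_k:=\frac{2^{-k-1}}{\max\{C_k,\lambda_k\}}.$$

This function is convex and has the required regularity, and $\partial_{w_i}f\geqslant1/2$. For $w\in[0,1]^m$, (6) and (7) show that $\partial_tf(w,t)$ is zero for $t\leqslant b(w)$ and positive for $t>b(w)$.

If $(w',t')$ dominates $(w,t)$, then $w'\geqslant w$, $t'\geqslant t$ and $f(w',t')\leqslant f(w,t)$. Monotonicity of $f$ forces $w'=w$. Hence $(w,t)$ is dominated if and only if $f(w,\cdot)$ is constant on $[t,t']$ for some $t'\in(t,1]$. This happens exactly when $t<b(w)$. □

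We now choose $b$ so that the mixed sets fill a set of the largest dimension that Corollary 1 allows.

THEOREM 6. *Let $Q\geqslant3$. There is a convex $C^\infty$ program on $[0,1]^{Q-1}$ with $Q$ objectives, all but one linear, such that for every sound Lagrangian $L$ both $P\setminus\operatorname{Sad}(L)$ and its image under $\Phi$ have Hausdorff dimension $Q-1$. The objectives can be chosen in any class $C\{M\}$ that is not quasianalytic.*

*Proof.* Put $m=Q-2$. Let $D$ be the set of $w\in[0,1]^m$ whose first coordinate has a binary expansion $w_1=\sum_{i\geqslant1}d_i2^{-i}$ with $d_{(3l)^2}=0$ for all $l\geqslant1$. Such an expansion is unique because it does not end in ones. Hence $D$ is compact and the digits are continuous on $D$. For $w\in D$ put

$$\tau(w):=\sum_{l\geqslant1}d_{(3l+1)^2}\,2^{-l},\qquad c(w):=(d_{(3l+2)^2})_{l\geqslant1}.$$

For a binary sequence $c$, let $\vartheta(c)=0$ if $c$ contains infinitely many ones. Otherwise let $\vartheta(c)=2^{-l}$, where $l$ is the position of the last one, with $l=0$ for the zero sequence. The function $\vartheta$ is upper semicontinuous, since $\{\vartheta\geqslant\varepsilon\}$ is finite for every $\varepsilon>0$. Therefore

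$$b(w):=\tfrac12\big(\tau(w)+\vartheta(c(w))\big)\ \text{ for }w\in D,\qquad b(w):=0\ \text{ otherwise}$$

is upper semicontinuous. Consider the corresponding program (5).

Let $a$ denote a choice of $w_2,\dots,w_m$ and of all free digits of $w_1$ other than those in $c(w)$. With $a$ fixed and $c$ varying, the points $(w,\tau(w)/2)$ form a Cantor set $K_a$. Such a point is a Pareto point if and only if $\vartheta(c)=0$. Hence $K_a$ is mixed. By Theorem 2, the set $E=P\setminus\operatorname{Sad}(L)$ meets every $K_a$.

Give the parameters $a$ the probability measure $\mu$ under which the digits are fair and independent and $(w_2,\dots,w_m)$ is independent of them and uniform. Let $U\subset\mathbb{R}^{m+1}$ have diameter at most $2^{-k-1}$. If $K_a$ meets $U$, then:

- the first $k$ digits of $w_1$ form one of at most three strings determined by $U$;
- the same holds for the digits $d_{(3l+1)^2}$, $1\leqslant l\leqslant k$;
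- $(w_2,\dots,w_m)$ lies in a fixed set of measure at most $2^{-(m-1)k}$.

At least $k-\sqrt k$ positions $i\leqslant k$ are not squares. The digits at these positions belong to $a$ and are independent of the digits $d_{(3l+1)^2}$. Thus the set of $a$ for which $K_a$ meets $U$ has outer measure at most $9\cdot2^{-(m+1)k+\sqrt k}$.

For $0<s<m+1$ this outer measure is therefore at most $C_s(\operatorname{diam}U)^s$ whenever $\operatorname{diam}U\leqslant1/2$. Every countable cover of $E$ by such sets satisfies $\sum_i(\operatorname{diam}U_i)^s\geqslant1/C_s$. Hence $E$ has dimension $m+1=Q-1$. The same is true of $\Phi(E)$, because $\Phi$ is bi-Lipschitz on $F$. □

For this program, stability of degree 2 fails on a set of dimension $Q-1$. So does any other assumption under which a fixed sound Lagrangian has a saddle point. The characterizations in [6, Section 3] and [17] are not affected, since their index sets and domains can change discontinuously with $x^*$. Theorem 6 shows that some discontinuity of this kind is unavoidable with finitely many multipliers.

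EXAMPLE 1. An explicit nonsmooth instance of (5) with $m=1$ is given by

$$f(w,t)=w+\sum_{j\geqslant1}\sum_{p=0}^{j}2^{-j-6}\max\{t,\ j|jw-p|\}.$$

Up to a constant factor, the double sum is the expected optimal value of a linear program with countably many scenarios. Since $\sum_jj^2(j+1)2^{-j-6}=1/2$, the function $f$ is strictly increasing in $w$. As in the proof of Theorem 5, a point $(w,t)$ is a Pareto point if and only if

$$t\geqslant\inf_{j\geqslant1}\,j\operatorname{dist}(jw,\mathbb{Z}).$$

Thus $(w,0)$ is a Pareto point if and only if $w$ is rational or has unbounded partial quotients [10]. The rationals and the quadratic irrationals are both dense, so the edge $[0,1]\times\{0\}$ is mixed. This convex program with three objectives and two variables has no exact Lagrangian.

## 4. Nonconvex Problems

We now allow arbitrary continuous objectives. With two objectives an exact Lagrangian need not exist, but the loss can be kept small.

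THEOREM 7. *If $Q=2$, there is an augmenting function $\psi$ such that $\Phi(P\setminus\operatorname{Sad}(L_\psi))$ has Hausdorff dimension zero.*

*Proof.* Let $C_1$ be the set of $z\in\operatorname{cl}N$ for which some $a(z)\in\Phi(F)$ has $a_1(z)=z_1$ and $a_2(z)<z_2$. Let $z,z'\in C_1$ be distinct.

Suppose that $z_1=z_1'$ and $z_2<z_2'$. As in the proof of Theorem 4, points of $N$ close to $z$ have first coordinate less than $z_1$. They are then smaller than $z'$ in both coordinates, contrary to (4). We may therefore assume that $z_1<z_1'$, and (4) gives $z_2'\leqslant a_2(z)$.

The intervals $(a_2(z),z_2)$, $z\in C_1$, are thus pairwise disjoint, and $C_1$ is countable. By symmetry and (4), $\operatorname{cl}N\setminus N$ is countable. It is therefore contained in a $G_\delta$ set $H$ of Hausdorff dimension zero. The set $\operatorname{cl}N\setminus H$ is a σ-compact subset of $N$. Apply Theorem 1 to its preimage. □

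EXAMPLE 2. Let $C\subset F=[0,1]$ be the Cantor set. Choose a $C^\infty$ function $g$ such that $g'\geqslant0$ and $g'$ is positive exactly on the open right halves of the gaps of $C$. For the objectives $(-x,g(x))$, a point $x$ is dominated if and only if $g'$ vanishes on some interval $[x,x']$ with $x<x'\leqslant1$. The left endpoints of the gaps are therefore dominated. All other points of $C$ are Pareto points, since they equal $1$ or are approached by gaps from the right. Hence $C$ is mixed, and convexity cannot be dropped from Theorem 4.

We next identify the regularity that excludes such examples. We say that (MOP) is *of class $C\{M\}$* if $F=\{x\in R:f^j(x)\leqslant0,\ j=1,\dots,p\}$ for a compact box $R$, and all $\Phi^q$ and $f^j$ belong to $C\{M\}$ on $R$.

THEOREM 8.

1. *If $F$ and the restriction of $\Phi$ to $F$ are definable in an o-minimal expansion of the real field, in particular if they are semialgebraic, then* (MOP) *has an exact Lagrangian.*
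2. *Let $M$ be a weight sequence. All programs of class $C\{M\}$ have an exact Lagrangian if and only if $C\{M\}$ is quasianalytic.*

*Proof.* 1. The set $P$ is definable. Every definable set is a finite union of cells, and cells are locally closed [16, Chapter 3]. Hence $P$ is σ-compact.

2. Rolin et al. [13] proved that the restrictions to compact boxes of the functions of a quasianalytic class $C\{M\}$ are definable in one o-minimal expansion of the real field. Part 1 then applies. If the class is not quasianalytic, Theorem 6 gives a counterexample. □

The counterexamples so far were built for the purpose. In the remainder of this section we show that their behaviour is typical of $C^1$ data. This contrasts with Wan's theorem [18] that the local Pareto optima of typical smooth maps form a stratified set.

Fix a compact box $R\supset F$ and let $\mathcal{C}$ be the Banach space $C^1(R,\mathbb{R}^Q)$. For $\Phi\in\mathcal{C}$ and $s\in\mathbb{R}$ define

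$$T_s:=\max\{\Phi^1,\Phi^2+s\},\qquad Z(\Phi,s):=\operatorname*{argmin}_{x\in F}T_s(x).$$

The map $Z$ has nonempty compact values and is upper semicontinuous in $(\Phi,s)$. Adding one function to both $\Phi^1$ and $\Phi^2$ adds that function to every $T_s$.

The letters $I$ and $J$ denote nondegenerate compact intervals with rational endpoints. Let $\mathcal{U}_I$ be the set of $\Phi$ such that, for every $s\in I$, all points of $Z(\Phi,s)$ lie in $\operatorname{int}F$ and are critical for neither $\Phi^1$ nor $\Phi^2$. This set is open by compactness. For $\Phi\in\mathcal{U}_I$, $s\in I$ and $x\in Z(\Phi,s)$, first order optimality gives

$$\Phi^1(x)=\Phi^2(x)+s,\qquad\nabla\Phi^1(x)\in(-\infty,0)\,\nabla\Phi^2(x). \tag{8}$$

Consequently the sets $Z(\Phi,s)$, $s\in I$, are pairwise disjoint, and $(\Phi^1,\Phi^2)$ is constant on each of them. A point dominating a point of $Z(\Phi,s)$ also belongs to $Z(\Phi,s)$. In particular, if this set is a singleton, its element is a Pareto point.

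LEMMA 4. *If $\Phi^1$ attains its minimum over $F$ only in $\operatorname{int}F$, then $\Phi$ lies in the closure of $\bigcup_I\mathcal{U}_I$.*

*Proof.* The hypothesis is an open condition, so we may assume that $\Phi$ is polynomial. Let $x_1$ minimize $\Phi^1$. After adding a small positive multiple of $|x-x_1|^2$ to $\Phi^1$, the point $x_1$ is its only minimizer and is an isolated critical point. After adding a small linear function to $\Phi^2$, we have $\nabla\Phi^2(x_1)\ne0$.

For $s_1=\Phi^1(x_1)-\Phi^2(x_1)$ we have $Z(\Phi,s_1)=\{x_1\}$. For $s$ slightly larger than $s_1$, the set $Z(\Phi,s)$ lies close to $x_1$. It does not contain $x_1$, because near that point $T_s=\Phi^2+s$ has a nonzero gradient. Hence $\Phi\in\mathcal{U}_I$ for an interval $I$ just to the right of $s_1$. □

We say that $\Phi$ has a *crossing in $J$* if there are $s_-,s_+\in J$ and open balls $U_-,U_+$ with closures in $\operatorname{int}F$ such that:

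- (a) $\Phi^q(x)<\Phi^q(x')$ for all $x\in\operatorname{cl}U_-$, $x'\in\operatorname{cl}U_+$ and $q\geqslant3$;
- (b) $Z(\Phi,s)\subset U_-\cup U_+$ for all $s$ between $s_-$ and $s_+$;
- (c) $Z(\Phi,s_-)\subset U_-$ and $Z(\Phi,s_+)\subset U_+$.

When $Q\geqslant3$, condition (a) makes the closures of the balls disjoint.

LEMMA 5. *Let $Q\geqslant3$, $n\geqslant Q-1$ and $J\subset I$. The maps with a crossing in $J$ form an open dense subset of $\mathcal{U}_I$.*

*Proof.* Openness follows from compactness and the upper semicontinuity of $Z$. To prove density, fix $\Phi\in\mathcal{U}_I$, $\bar s\in\operatorname{int}J$ and $x_0\in Z(\Phi,\bar s)$. We perturb $\Phi$ in three steps.

First, add small linear functions to $\Phi^3,\dots,\Phi^Q$ so that $\nabla\Phi^2(x_0),\dots,\nabla\Phi^Q(x_0)$ are linearly independent. This is possible since $n\geqslant Q-1$, and it does not affect $Z$. By (8) there are a unit vector $e$ and $\kappa\in(0,1)$ with

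$$\nabla\Phi^1(x_0)\cdot e=\nabla\Phi^2(x_0)\cdot e=0,\qquad\nabla\Phi^q(x_0)\cdot e>\kappa|\nabla\Phi^q(x_0)|\quad(q\geqslant3).$$

Let $U_\pm$ be the open balls with centres $x_0\pm\rho e$ and radius $\kappa\rho$. For small $\rho$ their closures lie in $\operatorname{int}F$ and (a) holds.

Second, we create a tie between the balls. Fix a smooth function $\chi$ supported in the unit ball, with $0\leqslant\chi\leqslant1$ and $\chi(0)=1$. Put $\chi_\pm(x)=\chi((x-x_0\mp\rho e)/(\kappa\rho))$. For $\theta\in[0,1]$, let $\Phi_\theta$ be obtained by subtracting

$$\eta\rho\,\big(\theta\chi_++(1-\theta)\chi_-\big)$$

from both $\Phi^1$ and $\Phi^2$. The $C^1$ norm of this term is $O(\eta)$, uniformly in $\theta$ and $\rho\leqslant1$. Fix $\eta>0$ so small that all $\Phi_\theta$ lie in a prescribed neighbourhood of $\Phi$ in $\mathcal{U}_I$.

Let $T^*=T_{\bar s}(x_0)$, computed before the subtraction. By the choice of $e$ we have $T_{\bar s}(x_0\pm\rho e)=T^*+o(\rho)$. Fix $\rho$ so small that these two values are at most $T^*+\eta\rho/8$ and the interval $J'=[\bar s-\eta\rho/8,\bar s+\eta\rho/8]$ lies in $J$.

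For $s\in J'$, the perturbed function $T_s$ is at least $T^*-\eta\rho/8$ on $F\setminus(U_-\cup U_+)$. At one of the two centres it is at most

$$T^*+\eta\rho/8+\eta\rho/8-\eta\rho/2=T^*-\eta\rho/4.$$

Therefore

$$Z(\Phi_\theta,s)\subset U_-\cup U_+\qquad\forall s\in J',\ \theta\in[0,1]. \tag{9}$$

The same estimate gives $Z(\Phi_0,\bar s)\subset U_-$ and $Z(\Phi_1,\bar s)\subset U_+$. The set of $\theta$ for which $Z(\Phi_\theta,\bar s)$ meets $U_-$ and the corresponding set for $U_+$ are closed and nonempty, and together they cover $[0,1]$. Hence we can fix $\theta$ such that $Z(\Phi_\theta,\bar s)$ meets both balls.

Third, we turn the tie into a crossing. Choose $s'\in J'\setminus\{\bar s\}$ and $x'\in Z(\Phi_\theta,s')$. Then choose $\bar x\in Z(\Phi_\theta,\bar s)$ in the ball that does not contain $x'$. Add $\eta'|x-x'|^2|x-\bar x|^2$, with $\eta'>0$, to the first two objectives. The sets $Z(\Phi_\theta,s')$ and $Z(\Phi_\theta,\bar s)$ are disjoint, so the new sets of minimizers at $s'$ and $\bar s$ are $\{x'\}$ and $\{\bar x\}$. This gives (c). For small $\eta'$ the inclusion (9) persists and gives (b). Condition (a) is unchanged. □

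THEOREM 9. *Let $Q\geqslant3$ and $n\geqslant Q-1$. Let $\mathcal{U}$ be the open set of all $\Phi\in\mathcal{C}$ for which at least one objective attains its minimum over $F$ only in $\operatorname{int}F$. The maps $\Phi\in\mathcal{U}$ for which* (MOP) *has an exact Lagrangian form a meagre subset of $\mathcal{U}$.*

*Proof.* There are finitely many objectives, so by relabelling it is enough to treat the open set on which the objective in question is $\Phi^1$. By Lemma 4 it then suffices to prove the assertion in each of the countably many open sets $\mathcal{U}_I$.

For $J\subset I$ and $j\geqslant1$, consider the maps $\Phi\in\mathcal{U}_I$ with $\operatorname{diam}Z(\Phi,s)<1/j$ for some $s\in\operatorname{int}J$. They form an open set. It is dense, because adding a small positive multiple of $|x-x_0|^2$ to $\Phi^1$ and $\Phi^2$, with $x_0\in Z(\Phi,s)$, makes $Z(\Phi,s)$ a singleton.

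By Lemma 5, all $\Phi\in\mathcal{U}_I$ outside a meagre set belong to all of these open sets and have a crossing in every $J\subset I$. Fix such a $\Phi$ and write $Z(s)=Z(\Phi,s)$. We shall construct a mixed set.

Each set $\{s\in\operatorname{int}I:\operatorname{diam}Z(s)<1/j\}$ is open and dense in $I$. By Baire's theorem, the set $D$ of $s\in\operatorname{int}I$ for which $Z(s)$ is a singleton is dense in $I$. Put

$$K:=\operatorname{cl}\bigcup_{s\in D}Z(s).$$

The union consists of Pareto points, so $P\cap K$ is dense in $K$.

Now let $s\in D$ and let $V$ be an open neighbourhood of the point in $Z(s)$. Choose $J\subset I$ such that $Z(s')\subset V$ for all $s'\in J$, and take a crossing in $J$. Assume that $s_-<s_+$; the other case is symmetric. Let $s^*$ be the largest $s'\in[s_-,s_+]$ for which $Z(s')$ meets $U_-$. It exists by (b), (c) and upper semicontinuity. We have $s^*<s_+$, and $Z(s')\subset U_+$ for $s'\in(s^*,s_+]$.

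Take parameters in $D$ decreasing to $s^*$. A subsequence of the corresponding minimizers converges to a point

$$x_+\in K\cap Z(s^*)\cap\operatorname{cl}U_+.$$

Choose also $x_-\in Z(s^*)\cap U_-$. By (8), the first two objectives agree at $x_-$ and $x_+$. By (a), all the others are smaller at $x_-$. Hence $x_+$ is a dominated point of $K\cap V$.

It follows that $K\setminus P$ is dense in $K$. Thus $K$ is mixed, and by Theorem 2 there is no exact Lagrangian. □

## 5. Conclusion

For programs with continuous objectives on a compact set, we have determined when Pareto points can be characterized as the saddle points of a continuous Lagrangian with a σ-compact multiplier set. This is possible exactly when the Pareto set is σ-compact, and then only the augmenting function of the usual augmented Lagrangian has to be changed. The same condition governs stable scalarizations.

The condition holds for convex bicriteria programs and for semialgebraic or quasianalytic data. It fails for some smooth convex programs with three objectives, and for generic $C^1$ programs under the hypotheses of Theorem 9. In those cases an exact characterization must give up continuity, as the constructions based on index partitions do, or use a larger multiplier space, as in Theorem 3. We have not determined for which $k\geqslant2$ and $Q$ the failure is generic in some open set of $C^k$ programs.
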